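# JOINT PRICING AND RESOURCE ALLOCATION WITH SEVERAL OFFERS PER MARKET: A CONSTANT-FACTOR GUARANTEE AND ITS ELASTICITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network operator with limited arc capacities prices several substitutable offers on each market, with no ceiling on its tariffs. Reservation prices are continuously distributed and may be correlated across offers. For one offer per market, Bouhtou and Erbs showed that the problem is convex when a certain elasticity is at most 2, that is, when the reciprocal of demand is convex in the tariff. We call a market with several offers regular if the reciprocal of the demand for each offer is convex in the whole price list, lotteries included. Random coefficient models are regular when their coefficients, including a positive price sensitivity, are jointly log-concave. We prove that on regular markets, selling half of the competitive quantity of every offer earns at least half of the revenue of any feasible selling mechanism. Under log-concavity of demand, both halves improve to $e^{-1/e}>0.69$. No other fixed fraction has a better guarantee, even for one offer. For bounded reservation prices, two linear programs built from samples attain the guarantee up to an additive error. Finally, if the elasticity bound 2 is replaced by any larger number, approximating the optimal revenue within any constant factor is NP-hard.

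**Keywords.** Revenue management, pricing, resource allocation, bilevel programming, convex measures, approximation.

**Mathematics Subject Classification.** 90C90, 91B24, 68W25.

## 1. INTRODUCTION

An operator usually sells several services between the same two points of its network. They draw on the same customers, and they share bandwidth with the services sold elsewhere. Bilevel models of network pricing were developed by Labbé *et al.* [19], Côté *et al.* [13] and Bouhtou *et al.* [5].

Bouhtou and Erbs [4] studied a continuum of customers and one offer on each market. With capacities as decision variables, they showed that the problem is convex if an elasticity of the demand distribution is at most 2. This is also Myerson's regularity condition [7, 15, 21]. They left the case of several offers open.

With several offers, revenue is known to be concave in the quantities for logit models and some of their relatives, see Li and Huh [20] and Zhang *et al.* [25]. For finite mixtures of logit models, the approximation scheme of van de Geer and den Boer [24] is exponential in the number of segments and requires price sensitivities that do not vary across segments. Zhu *et al.* [26] recently treated varying sensitivities on a price grid by integer programming, and proved that problem NP-hard.

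In mechanism design, a single market without capacities is the unit-demand pricing problem. For *independent* reservation prices, Chawla *et al.* [11] showed that tariffs earn a quarter of the revenue of the best menu of lotteries, and Jin and Lu [18] improved this to a third. Cai and Daskalakis [8] gave an approximation scheme for the best tariffs under independence and monotone hazard rates. Independence is unnatural for services that share most of their features. Under arbitrary correlation, however, tariffs earn no fixed fraction of the lottery revenue [6, 16], and the best tariffs are hard to approximate [10].

We show that the condition of [4], imposed jointly on all prices, can replace independence. We use a scale of conditions called $s$-regularity, in which the elasticity is bounded by $1-s$. Thus $s=-1$ corresponds to [4], and $s=0$ to log-concavity. Throughout, tariffs have no ceiling and indifferent customers have measure zero. The results are the following.

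1. Let $-1\le s\le0$. On $s$-regular markets, selling a fraction $t_s$ of each competitive quantity earns at least $t_s$ times the revenue of any feasible mechanism. Here $t_{-1}=1/2$ and $t_0=e^{-1/e}$, whatever the network and the numbers of offers and features (Theorem 5.2).
2. For bounded reservation prices, this guarantee is attained from samples by linear programming, up to an additive error (Theorem 7.1).
3. For every $s<-1$, approximation within any constant factor is NP-hard (Theorem 7.2). For $s=-1$, any factor above $2/3$ is NP-hard (Theorem 7.3).

For one offer, the first result is the familiar fact that the median price of a regular distribution earns half of the optimum, a relative of the bound in [14]. Reducing all competitive quantities in the same proportion is an idea of Ramsey [22], which Armstrong and Vickers [1] showed to be optimal when consumer surplus is homothetic in the quantities. The use of Borell's inequality to obtain concavity properties of demand is due to Caplin and Nalebuff [9]. The new step is an upper bound on the revenue of an arbitrary mechanism. Total surplus cannot serve as that bound, since it may be infinite on a regular market. Instead, we put the ordinary offers on sale beside the mechanism and raise their tariffs from zero along a suitable path.

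Sections 2 and 3 describe the problem and its models. Section 4 extends the elasticity condition, and Section 5 proves the guarantee. Section 6 verifies the condition for random coefficient models. Section 7 contains the algorithm and the hardness results.

## 2. THE PROBLEM WITH SEVERAL OFFERS ON EACH MARKET

Each customer needs one unit of service. It is described by a vector $x$ of reservation prices, where $x_i$ is the tariff at which it is indifferent between offer $i$ and the competition. The data are:

| Symbol | Meaning |
|---|---|
| $c_a>0$ | capacity of arc $a\in\mathcal A$ |
| $I_k$ | finite set of offers on market $k\in\mathcal M$ |
| $\mathcal A(i)$ | routing path of offer $i$ |
| $\mu_k$ | distribution of $x\in\mathbb R^{I_k}$, a Borel measure of finite mass $d_k$ |

For example, suppose that offer $i$ has a vector of features $D_i$, and that the competition sells features $D^c_l$ at tariffs $T^c_l$. A customer with unit prices $\alpha\in\mathbb R^m$ who compares apparent prices $T+\alpha\cdot D$ has

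$$x_i(\alpha)=\min_l\,(T^c_l+\alpha\cdot D^c_l)-\alpha\cdot D_i. \tag{1}$$

The customers of [4] correspond to $m=1$ and one offer on each side.

**Assumption (no ties).** Under each $\mu_k$, the variables $x_i$ and $x_i-x_j$, $i\ne j$, have no atoms.

## 3. OPTIMIZATION MODELS

### 3.1. Model based on tariffs

The operator sets tariffs $T_i\in[0,+\infty]$, where $+\infty$ withdraws the offer and $\infty\cdot0=0$. The demand for $i\in I_k$ is

$$Q_i(T)=\mu_k\{x:\ x_i-T_i\ge0,\ \ x_i-T_i\ge x_j-T_j\ \ \forall j\in I_k\}.$$

It is continuous, because there are no ties, and it is nondecreasing in $T_j$ for $j\ne i$. The operator solves

$$(P)\qquad \mathrm{OPT}=\sup_T\ \sum_iT_iQ_i(T)\quad\text{s.t.}\quad\sum_{i:\,a\in\mathcal A(i)}Q_i(T)\le c_a\quad\forall a\in\mathcal A.$$

The bilevel model of [4] also has tariff ceilings and lets the operator ration an offer. The multiplier of a binding ration acts on customers as a surcharge. Without ceilings the operator can collect this surcharge, so we omit rationing.

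### 3.2. Model based on mechanisms

Let $\Delta=\{z\in\mathbb R_+^{I_k}:\sum_iz_i\le1\}$ be the set of lotteries over the offers of market $k$. A *mechanism* is a Borel map $x\mapsto(z(x),\pi(x))\in\Delta\times\mathbb R$, giving a lottery and a payment, such that

$$z(x)\cdot x-\pi(x)\ge\max\{0,\ z(x')\cdot x-\pi(x')\}\qquad\forall x,x'\in\mathbb R^{I_k}. \tag{2}$$

Taking $x=0$ shows that $\pi$ is bounded below, so the revenue $\int\pi\,d\mu_k$ is well defined.

Let $\mathrm{OPT}^*$ be the supremum of the expected revenue when the operator draws a mechanism for each market from a finite list, and the capacities need only hold in expectation. Tariffs are mechanisms, so $\mathrm{OPT}\le\mathrm{OPT}^*$.

## 4. THE ELASTICITY CONDITION FOR SEVERAL OFFERS

We fix a market and drop its index. A *menu* is a function $P:\Delta\to\mathbb R\cup\{+\infty\}$ with $P(0)\le0$. The sales of offer $i$ at price $p\in\mathbb R$ against this menu are

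$$S_i(p,P)=\mu\{x:\ x_i-p\ge z\cdot x-P(z)\ \ \forall z\in\Delta\}.$$

For $s<0$, a nonnegative function $f$ is *$s$-concave* if

$$f(\lambda u+(1-\lambda)v)\ge\big(\lambda f(u)^s+(1-\lambda)f(v)^s\big)^{1/s} \tag{3}$$

whenever $0<\lambda<1$ and $f(u),f(v)>0$. For $s=0$ the right side is $f(u)^\lambda f(v)^{1-\lambda}$.

**Definition 4.1.** A market is *$s$-regular* if every $S_i$ is $s$-concave in $(p,P)$. It is *regular* if it is $(-1)$-regular.

The condition weakens as $s$ decreases. It is preserved when $x$ is replaced by $x-\ell$, since this amounts to adding $\ell_i$ to $p$ and $z\cdot\ell$ to $P(z)$. A tariff vector defines a menu $P_T$, equal to $0$ at $0$, to $T_j$ at the $j$th unit vector, and to $+\infty$ elsewhere. Since $Q_i(T)=S_i(T_i,P_T)$, each $Q_i$ is $s$-concave on an $s$-regular market.

**Proposition 4.1.** *A market with one offer is $s$-regular if and only if $q(T)=\mu([T,+\infty))$ is $s$-concave.*

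*Proof.* Necessity was just observed. Conversely, $S_1(p,P)=0$ unless $p\le P(1)$. On that convex set,

$$S_1(p,P)=q\Big(\sup_{z<1}\frac{p-P(z)}{1-z}\Big),$$

which is a nonincreasing $s$-concave function of a convex function. $\square$

**Remark 4.1.** Where $q$ is smooth and $q'<0$, $s$-concavity reads $qq''/(q')^2\le1-s$. This ratio is the elasticity of [4, Theorem 5.1], so $s=-1$ gives the bound 2 found there.

## 5. STUDY OF THE MODEL WITH REGULAR MARKETS

In this section $-1\le s\le0$ and all markets are $s$-regular. For $r\ge0$ we use the following notation:

- $\tau(r)=(1-sr)^{1/s}$, or $e^{-r}$ if $s=0$;
- $h(r)=r\tau(r)$ and $\psi(r)=\max\{h'(r),0\}$;
- $r_s=\sup h$ and $t_s=\tau(r_s)$.

The function $\tau$ decreases from 1 to 0. The mean in (3) of $\tau(r)$ and $\tau(r')$ is $\tau(\lambda r+(1-\lambda)r')$. One finds $r_s=(1+s)^{-1-1/s}$ for $-1<s<0$, and

$$r_{-1}=1,\quad t_{-1}=\tfrac12,\qquad r_0=1/e,\quad t_0=e^{-1/e}.$$

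**Lemma 5.1.** *The function $\psi$ is nonincreasing, $\psi(0)=1$, and $\int_0^\infty\psi=r_s$.*

*Proof.* We have

$$h'(r)=\frac{\tau(r)\,(1-(1+s)r)}{1-sr},\qquad h''(r)=\frac{\tau(r)\,((1+s)r-2)}{(1-sr)^2}.$$

So $h'$ is positive on an initial interval, decreases there, and is nonpositive afterwards. $\square$

### 5.1. One market without capacities

Let $q_i^*=Q_i(0)$ and $J=\{i:q^*_i>0\}$. In this subsection a tariff vector $T$ lies in $\mathbb R_+^J$, and the other offers are withdrawn. Withdrawing them does not change the demands at zero tariffs.

**Lemma 5.2.** *There are tariff vectors $T(r)$, $r\ge0$, such that $Q_i(T(r))=\tau(r)q_i^*$ for all $i\in J$, and each $T_i(\cdot)$ is nondecreasing, concave and continuous.*

*Proof.* Let

$$\mathcal T(r)=\{T\in\mathbb R_+^J:\ Q_i(T)\ge\tau(r)q_i^*\ \ \forall i\in J\}.$$

This set contains $0$ and is closed. It is bounded because $Q_i(T)\le\mu\{x_i\ge T_i\}$. It is stable under the coordinatewise maximum, since $T_i\ge T_i'$ implies $Q_i(T\vee T')\ge Q_i(T)$. Hence it has a greatest element $T(r)$. If the $i$th inequality were strict at $T(r)$, we could raise $T_i$ slightly without lowering any other demand. So all the inequalities are equalities.

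The sets $\mathcal T(r)$ increase with $r$, which gives monotonicity. The $s$-concavity of the $Q_i$ gives

$$\lambda T(r)+(1-\lambda)T(r')\in\mathcal T(\lambda r+(1-\lambda)r'),$$

which proves concavity, and hence continuity for $r>0$. Finally $T(0+)\in\mathcal T(0)$, so $T(0+)=T(0)$. $\square$

Now fix a mechanism $(z,\pi)$. By (2), customers who receive the same lottery pay the same price. Let $P$ be the menu of these prices. It equals $+\infty$ on lotteries that are never supplied, except that $P(0)=0$ if $0$ is never supplied. We sell the offers in $J$ beside this menu and multiply all prices by $\lambda\in(0,1]$. Define

$$v_\lambda(x)=\sup_{z\in\Delta}\,\big(z\cdot x-\lambda P(z)\big),\qquad u_\lambda(x,T)=\max\Big\{v_\lambda(x),\ \max_{i\in J}(x_i-\lambda T_i)\Big\},$$

$$G_i(\lambda,T)=\mu\{x:\ x_i-\lambda T_i=u_\lambda(x,T)\}.$$

As $P$ is bounded below, $v_\lambda$ is finite. It is nonnegative, and (2) gives

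$$v_\lambda(x)-v_1(x)\ge(1-\lambda)\pi(x). \tag{4}$$

The next lemma is the central estimate. Informally, for $s=-1$ it says that raising $T_i$ increases the revenue of the combined menu at a rate of at most $G_i(1,T)^2/q_i^*$, whatever the mechanism.

**Lemma 5.3.** *If $i\in J$ and $Q_i(T)\le\tau(r)q_i^*$, then for $0<\lambda<1$,*

$$G_i(1,T)-\lambda G_i(\lambda,T)\le(1-\lambda)\,\psi(\lambda r)\,q_i^*.$$

*Proof.* We may assume $G_i(1,T)>0$. Since $G_i(1,T)\le Q_i(T)$, we can write $G_i(1,T)=\tau(\rho)q_i^*$ with $\rho\ge r$.

Let $\bar P=\min\{P,P_T\}$, so that $G_i(\lambda,T)=S_i(\lambda T_i,\lambda\bar P)$. Against the menu in which every lottery is free, $S_i(0,0)=q_i^*$. Applying $s$-regularity between $(T_i,\bar P)$ and $(0,0)$ gives

$$G_i(\lambda,T)\ge\tau(\lambda\rho)q_i^*.$$

It remains to note, using Lemma 5.1, that

$$\tau(\rho)-\lambda\tau(\lambda\rho)=\int_\lambda^1h'(\theta\rho)\,d\theta\le(1-\lambda)\psi(\lambda r).\qquad\square$$

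**Lemma 5.4.** *For any nondecreasing, absolutely continuous path $p:[0,r]\to\mathbb R^J_+$ and any $\lambda\in(0,1]$,*

$$\int\big[u_\lambda(x,p(0))-u_\lambda(x,p(r))\big]\,d\mu=\lambda\int_0^r\sum_{i\in J}G_i(\lambda,p(\rho))\,p_i'(\rho)\,d\rho.$$

*Proof.* For fixed $x$, the function $\rho\mapsto u_\lambda(x,p(\rho))$ is a maximum of finitely many absolutely continuous functions. Almost everywhere, its derivative equals that of every function attaining the maximum. It is thus $-\lambda p_i'(\rho)$ if offer $i$ attains the maximum, and $0$ if no offer does. For each $\rho$, two offers attain the maximum only on a $\mu$-null set. The identity follows from Fubini's theorem. $\square$

**Theorem 5.1.** *On an $s$-regular market with $-1\le s\le0$, every mechanism satisfies*

$$\int\pi\,d\mu\le\sum_{i\in J}q_i^*\,T_i(r_s).$$

*Proof.* Put $F(r)=\sum_{i\in J}q_i^*T_i(r)$. Fix $0<\lambda<1$ and let

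$$\Lambda(x,T)=u_\lambda(x,T)-u_1(x,T).$$

This function is bounded below by the constant $(1-\lambda)\inf P$.

We first consider zero tariffs. Let $\omega(x)=\max\{0,\max_ix_i\}$, where $i$ ranges over all offers. For almost every $x$ the offers outside $J$ can be left out of this maximum, so $\omega(x)\le u_1(x,0)$. Since $v_\lambda\le\lambda v_1+(1-\lambda)\omega$, we get $\Lambda(x,0)\le0$ almost everywhere.

Next we raise the tariffs along the segment from $0$ to $T(0)$, and then along $T(\cdot)$. On the segment, $s$-concavity gives $Q_i\ge q_i^*$ for every $i\in J$. Total demand cannot exceed its value at zero tariffs, so $Q_i=q_i^*$ there, and Lemma 5.3 applies with $r=0$. On the second part, it applies at $T(\rho)$ with $r=\rho$. Using Lemma 5.4 for both $\lambda$ and $1$, we obtain

$$\int\Lambda(x,T(r))\,d\mu\le(1-\lambda)\Big[F(0)+\int_0^r\psi(\lambda\rho)F'(\rho)\,d\rho\Big]. \tag{5}$$

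As $r\to\infty$, the demands at $T(r)$ tend to zero. Hence almost every $x$ satisfies $x_i\le T_i(r)$ for all $i\in J$ once $r$ is large. For such $x$ and $r$ we have $u_1(x,T(r))=v_1(x)$, and (4) gives $\Lambda(x,T(r))\ge(1-\lambda)\pi(x)$. Fatou's lemma and (5) yield

$$\int\pi\,d\mu\le F(0)+\int_0^\infty\psi(\lambda\rho)F'(\rho)\,d\rho.$$

The weight $\psi(\lambda\rho)$ lies in $[0,1]$ and has integral $r_s/\lambda$. Since $F'$ is nonnegative and nonincreasing, the last integral is at most $\int_0^{r_s/\lambda}F'$. Thus $\int\pi\,d\mu\le F(r_s/\lambda)$. Letting $\lambda\to1$ completes the proof. $\square$

### 5.2. The network

For arc prices $y\ge0$, let $\ell_i(y)=\sum_{a\in\mathcal A(i)}y_a$. We call $q^*=Q(\ell(y))$ a vector of *competitive quantities* if it respects the capacities and saturates every arc with $y_a>0$.

**Lemma 5.5.** *Competitive quantities exist. They are obtained by minimizing over $y\ge0$ the convex function*

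$$\Phi(y)=\sum_ac_ay_a+\sum_k\int\big[\omega(x-\ell(y))-\omega(x)\big]\,d\mu_k.$$

*Proof.* The integrands are bounded in $x$ and convex in $y$. As there are no ties, $\Phi$ is continuously differentiable, with

$$\frac{\partial\Phi}{\partial y_a}=c_a-\sum_{i:\,a\in\mathcal A(i)}Q_i(\ell(y)).$$

This derivative is positive for large $y_a$, uniformly in the other coordinates. So a minimizer exists, and its optimality conditions are the stated ones. $\square$

**Theorem 5.2.** *Suppose that all markets are $s$-regular, with $-1\le s\le0$, and let $q^*$ be competitive quantities. There are tariffs $\hat T$, feasible for $(P)$, such that $Q(\hat T)=t_sq^*$ and*

$$\sum_i\hat T_iQ_i(\hat T)\ge t_s\,\mathrm{OPT}^*.$$

*Proof.* Take any $y\ge0$, and put $\ell=\ell(y)$ and $q=Q(\ell)$. Apply Lemma 5.2 to each market with reservation prices $x-\ell$. Set $\hat T_i=\ell_i+T_i(r_s)$ if $q_i>0$, and $\hat T_i=+\infty$ otherwise. Then $Q(\hat T)=t_sq$.

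If $(z,\pi)$ is a mechanism for $x$, then $(z,\pi-z\cdot\ell)$ is a mechanism for $x-\ell$. By Theorem 5.1,

$$\int\pi\,d\mu_k\le\int z\cdot\ell\,d\mu_k+\sum_{i\in I_k}q_i(\hat T_i-\ell_i).$$

We average over the operator's random draw, sum over markets and use the capacities. This gives

$$\mathrm{OPT}^*\le\sum_ac_ay_a-\ell\cdot q+\hat T\cdot q. \tag{6}$$

For competitive arc prices the first two terms cancel. The tariffs $\hat T$ are then feasible and earn $t_s\hat T\cdot q^*\ge t_s\mathrm{OPT}^*$. $\square$

In particular, the concavity found in [4] survives up to a constant factor. Let $R_k(q)$ be the supremum of the revenue from tariffs on market $k$ subject to $Q(T)\le q$.

**Corollary 5.1.** *The concave envelope $\bar R_k$ of $R_k$ satisfies $t_s\bar R_k(q)\le R_k(q)\le\bar R_k(q)$ for every positive vector $q$.*

*Proof.* Give each offer its own arc, of capacity $q_i$. Then $\mathrm{OPT}=R_k(q)$ and $\bar R_k(q)\le\mathrm{OPT}^*$. $\square$

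**Proposition 5.1.** *No rule that sells a fixed fraction of the competitive quantities guarantees more than $t_s\,\mathrm{OPT}$ on $s$-regular markets, even with one offer and no binding capacity.*

*Proof.* Let the fraction be $\tau(r)$, and take $\mu([T,\infty))=\tau(T-B)$ for $T\ge B\ge0$, with total mass 1. The rule earns $\tau(r)(B+r)$.

If $r\ge r_s$, let $B\to\infty$. Since $\mathrm{OPT}\ge B$, the guarantee is at most $\tau(r)\le t_s$. If $r<r_s$, take $B=0$, so that $\mathrm{OPT}=r_s$. Since $h$ increases on $[0,r_s]$, the ratio is $h(r)/r_s<h(r_s)/r_s=t_s$. $\square$

**Remark 5.1.** The classes of $s$-regular markets are nested, so Theorem 5.2 and Proposition 5.1 show that $t_s$ is nondecreasing in $s$. Hence $1/2\le t_s<0.7$.

## 6. RANDOM COEFFICIENT MODELS CASE STUDY

We use the following theorem of Borell [3]. Let a finite measure $\nu$ on $\mathbb R^m$ have a density that is log-concave (case $s=0$), or equal to $\varphi^{-(m-1/s)}$ with $\varphi:\mathbb R^m\to(0,+\infty]$ convex (case $s<0$). Then $\nu$ satisfies (3) for Minkowski combinations of closed convex sets.

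**Proposition 6.1.** *Let $\alpha$ have such a density. If the functions $x_i(\alpha)$ are concave and their differences are affine, as in (1), then the market is $s$-regular.*

*Proof.* For $z\in\Delta$, the function

$$x_i-z\cdot x=\Big(1-\sum_jz_j\Big)x_i+\sum_jz_j(x_i-x_j)$$

is concave in $\alpha$. So the set of $\alpha$ counted by $S_i(p,P)$ is closed and convex. Moreover, the set belonging to a convex combination of two pairs $(p,P)$ contains the Minkowski combination of their two sets. Borell's theorem gives the result. $\square$

Customers may also differ in their sensitivity to price. The change of variables below is a known route to a theorem of Ball [2], see [12].

**Theorem 6.1.** *Let $(b,\xi)\in(0,\infty)\times\mathbb R^{m-1}$ have density $b^{\beta-1}f(b,\xi)$, with $f$ log-concave and $\beta>0$. Suppose that offer $i$ gives utility $A_i(b,\xi)-bT_i$ relative to the competition, where $A_i$ is affine. Then the market is $(-1/\beta)$-regular. In particular, it is regular if $(b,\xi)$ has a log-concave density.*

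*Proof.* The reservation prices $A_i(b,\xi)/b$ are affine in $\alpha=(\alpha_0,\alpha')=(1/b,\xi/b)$. The Jacobian of $\alpha\mapsto(b,\xi)$ is $\alpha_0^{-m-1}$. So $\alpha$ has density $\varphi^{-(m+\beta)}$ on $\{\alpha_0>0\}$, where

$$\varphi(\alpha)=\alpha_0\,f(1/\alpha_0,\ \alpha'/\alpha_0)^{-1/(m+\beta)}.$$

This is the perspective of the convex function $f^{-1/(m+\beta)}$, evaluated at $(1,\alpha')$. It is therefore convex, and Proposition 6.1 applies. $\square$

**Remark 6.1.** The guarantee $1/2$ thus holds for mixed logit and probit models whose tastes, errors and positive price sensitivity are jointly log-concave. It also holds for multivariate Cauchy reservation prices, whose surplus is infinite. If $x$ has any log-concave density, lotteries improve on tariffs by a factor of at most $e^{1/e}<1.45$. For independent log-concave reservation prices this improves the factor 3 of [18], a result that needs independence but no shape condition.

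## 7. A SOLUTION METHOD AND ITS LIMITS

### 7.1. Sampling and linear programming approach

Let $n$ be the total number of offers and $d=\sum_kd_k$. Replace each $\mu_k$ by an empirical measure of mass $d_k$, and set $t'=t_s-\varepsilon/4$. The method has two steps.

1. Assign the sampled customers fractionally to offers so as to maximize the total reservation price under the arc capacities. Let $\hat q_i$ be the quantity assigned to offer $i$.
2. Solve the same linear program with the arc constraints replaced by a bound $t'\hat q_i$ on each offer. Use the optimal multipliers of these bounds as tariffs.

**Theorem 7.1.** *Suppose that all markets are $s$-regular, $-1\le s\le0$, and that all reservation prices are at most $H>0$. Let $0<\varepsilon\le\min\{1,\min_ac_a/d\}$ and $0<\delta<1$. With $O\big(n^2(n+\log(1/\delta))/\varepsilon^4\big)$ independent samples per market, and with probability at least $1-\delta$, the resulting tariffs are feasible for $(P)$ and earn at least $t_s\mathrm{OPT}^*-\varepsilon Hd$.*

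*Proof.* Put $\zeta=\varepsilon/4$, $\eta=\varepsilon^2/(40n)$ and $E=nH\eta d$.

The customers who weakly, or strictly, prefer offer $i$ form an orthant in the coordinates $x_i$, $(x_i-x_j)_{j\neq i}$. These are $2n$ families of sets, each of Vapnik–Chervonenkis dimension at most $n$. For such a family, $O((n+\log(1/\delta'))/\eta^2)$ samples estimate all probabilities within $\eta$, except with probability $\delta'$ [23]. So, with probability at least $1-\delta$, the following holds for all $T$: any assignment of the sampled customers to best choices at $T$ has quantities within $\eta d$ of $Q(T)$ in each coordinate. We work on this event.

Let $y$ be the multipliers in step 1, $\ell=\ell(y)$ and $q=Q(\ell)$. Complementary slackness gives $|q_i-\hat q_i|\le\eta d$ and $\sum_ac_ay_a=\ell\cdot\hat q$. Both $q_i$ and $\hat q_i$ vanish if $\ell_i>H$. Let $p$ be the vector $\hat T$ in (6), with infinite entries replaced by $H$. Then $p\in[0,H]^n$, $Q(p)=t_sq$, and

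$$\mathrm{OPT}^*\le p\cdot\hat q+2E. \tag{7}$$

Let $T$ and $\tilde q$ be the multipliers and quantities in step 2. Truncating $T$ at $H$ affects neither its dual optimality nor its true demands and revenue, so we assume $T\in[0,H]^n$. We have $|Q_i(T)-\tilde q_i|\le\eta d$ and $\tilde q_i\le t'\hat q_i$, with equality in the latter if $T_i>0$. The load on arc $a$ is at most $0.7c_a+n\eta d\le c_a$, so $T$ is feasible.

Since $-Q$ is the gradient of a convex function,

$$0\le(T-p)\cdot(Q(p)-Q(T))\le(T-p)\cdot(t_s\hat q-\tilde q)+2E\le\zeta\,(T-p)\cdot\hat q+2E.$$

The last step uses $T_i-p_i\le0$ whenever $\tilde q_i<t'\hat q_i$. Together with (7) and $\mathrm{OPT}^*\le Hd$, this gives

$$T\cdot Q(T)\ge t'\,T\cdot\hat q-E\ge t'\,\mathrm{OPT}^*-5E/\zeta\ge t_s\mathrm{OPT}^*-\varepsilon Hd.\qquad\square$$

### 7.2. A reduction from independent sets

To *approximate within a factor* $\theta$ means to compute a number between $\theta\,\mathrm{OPT}$ and $\mathrm{OPT}$. The distributions in the instances below are given by explicit densities.

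Consider a family of markets indexed by $N$, each of mass at most 1 and constructible in polynomial time. The offers of the $N$th market are divided into groups $0,1,\dots,N$, where group 0 may be empty. Write $Q^g$ for the total demand of group $g$. We call the family a *$(V,V_0)$-gadget* if there is a constant $C$, independent of $N$, such that:

- **(G1)** for each $g\ge1$, some tariffs earn at least $V$ using only groups $0$ and $g$;
- **(G2)** all tariffs earn at most $V_0+C\max_{g\ge1}Q^g$.

**Lemma 7.1.** *On networks whose markets come from a $(V,V_0)$-gadget, it is NP-hard to approximate $\mathrm{OPT}$ within any constant factor $\theta>V_0/V$.*

*Proof.* Choose an integer $\kappa\ge2$ with $V_0+2C/\kappa<\theta V$, and let $\varepsilon=1/(\kappa+1)$. By Zuckerman [27], it is NP-hard to distinguish $N$-vertex graphs with an independent set of size at least $N^{1-\varepsilon}$ from those with no independent set of size at least $N^\varepsilon$.

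Given such a graph, take $K=\lfloor N^{1-\varepsilon}\rfloor$ copies of the $N$th market and identify groups $1,\dots,N$ with the vertices. Two groups in different markets *conflict* if their vertices are equal or adjacent. For each set of $\kappa$ pairwise conflicting groups, create an arc of capacity 1. Route every offer from its origin to its destination through exactly the unit arcs of its group, using connecting arcs of capacity $K$. The connecting arcs impose no restriction, and the network has polynomial size.

If the graph has an independent set of size $K$, give one of its vertices to each market and apply (G1). Each unit arc carries at most one active group, so $\mathrm{OPT}\ge KV$.

In the other case, fix feasible tariffs. In each market that has a group $g\ge1$ with demand above $1/\kappa$, select one such group. The capacities forbid $\kappa$ pairwise conflicting selected groups. The graph forbids $\lceil N^\varepsilon\rceil$ pairwise nonconflicting ones. By the Erdős–Szekeres bound on Ramsey numbers, at most $\lceil N^\varepsilon\rceil^{\kappa-1}=o(K)$ groups are selected. Now (G2) gives, for large $N$,

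$$\mathrm{OPT}\le K(V_0+C/\kappa)+o(K)<\theta KV.\qquad\square$$

Our two gadgets exploit the fact that raising reservation prices can lower the optimal revenue, as observed by Hart and Reny [17]. They share the following form. Fix an integer $L\ge3$. A customer has coefficients $(b,\xi)$ and, independently, independent *match values* $w_1,\dots,w_N$ with the log-concave density $4L(1-w)^{4L-1}$ on $[0,1]$. Thus

$$\mathbb E\,w_g<\tfrac1{4L},\qquad\Pr\big(w_g\le\tfrac1{2L}\big)\ge\tfrac12,\qquad\Pr\big(w_g>1-\tfrac1L\big)=L^{-4L}.$$

Group $g\ge1$ consists of offers $(j,g)$ at *levels* $j=1,\dots,m$, with utilities

$$A_j(b,\xi)+\sigma_jw_g-bT_{jg},\qquad\sigma_j>0. \tag{8}$$

The utilities in group 0 do not depend on $w$. A buyer of $(j,g)$ is *poorly matched* if $w_g\le1-1/L$.

**Lemma 7.2.** *For any tariffs, the poorly matched buyers have mass at most $mL^{4L}\max_{g\ge1}Q^g$.*

*Proof.* Fix a level $j$ and a group $g^*$ with the lowest tariff at that level. Redraw $w_{g^*}$ independently, which preserves the distribution of customers. Suppose that a poorly matched buyer at level $j$ draws a value above $1-1/L$. It now strictly prefers $(j,g^*)$ to the best utility it had before, and its utilities outside group $g^*$ are unchanged. So it buys from group $g^*$. Hence these buyers have mass at most $L^{4L}Q^{g^*}$. Summing over $j$ gives the bound. $\square$

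### 7.3. Elasticity bounds above 2

**Theorem 7.2.** *For every $s<-1$ and $0<\theta\le1$, it is NP-hard to approximate $\mathrm{OPT}$ within the factor $\theta$ on networks of $s$-regular markets. This holds even when reservation prices are bounded by a constant depending only on $s$ and $\theta$.*

*Proof.* Choose an integer $\nu\ge2$ such that $\gamma=1/\nu$ satisfies $-1/(1-\gamma)\ge s$. Put $m=L^2$ and $\delta=m^{-\nu}$. Let $M\ge400(25+L)/\delta$ be the $\nu$th power of an integer, and let $b_j=M^{-j}$.

Give $(b,\xi)$ the density $b^{-\gamma}$ on the convex set

$$\{b_m\le b\le1,\ \ 0\le\xi\le b^\gamma\}.$$

The marginal of $b$ is Lebesgue measure on $[b_m,1]$, and $\xi$ is conditionally uniform. Leave group 0 empty, and in (8) take

$$A_j=\frac{10\,\xi}{b_j^\gamma}-\frac b{b_j}-1,\qquad\sigma_j=\frac{m+1-j}{L}\le L.$$

The market has no ties, and its reservation prices are bounded independently of $N$. It is $s$-regular by Theorem 6.1 with $\beta=1-\gamma$. Since $\gamma\le1/2$, we have $A_j\le\sup_{\rho>0}(10\rho^\gamma-\rho-1)\le24$.

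*Verification of (G1).* Sell only group $g$, at tariffs $T_{jg}=1/(2b_j)$. Consider the customers with

$$b_j\le b\le2b_j,\qquad\xi\ge b^\gamma/2,\qquad w_g\le1/(2L).$$

They have mass at least $b_j/4$. Their utility for level $j$ is at least $5-2-1-1=1$. For any level $l<j$ it is at most $10(2/M)^\gamma-1/2\le10/m-1/2<1$. So they pay at least $1/(2b_j)$. These sets are disjoint for different $j$, and (G1) holds with $V=L^2/8$.

*Verification of (G2).* Fix the tariffs and the vector $w$. For all $b>0$ let

$$U(b)=\max\Big\{0,\ \max_{j,g}\big(A_j(b,0)+\sigma_jw_g-bT_{jg}\big)\Big\}.$$

This function is nonincreasing, with values in $[0,L]$. A customer $(b,\xi)$ who buys $(j,g)$ has utility at least $U(b)$. Evaluating the same offer at $(b/2,0)$ gives

$$U(b/2)\ge U(b)-10(b/b_j)^\gamma+\frac b{2b_j}+\frac{bT_{jg}}2.$$

With $e(\rho)=\max\{20\rho^\gamma-\rho,\,0\}$, it follows that

$$T_{jg}\le\frac{2\,[U(b/2)-U(b)]}b+\frac{e(b/b_j)}b. \tag{9}$$

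The integral of the first term over $b>0$ is $2\log2\cdot(U(0+)-U(\infty))\le2L$. The function $e$ is at most 100, vanishes for $\rho\ge400$, and satisfies

$$\int_0^\infty e(\rho)\frac{d\rho}\rho\le400\nu,\qquad\int_0^\delta e(\rho)\frac{d\rho}\rho\le\frac{20\nu}m.$$

To integrate the second term in (9), we distinguish three kinds of buyers.

- Poorly matched buyers contribute at most $100/b_m$ times their mass.
- Buyers of a level $j$ with $b<\delta b_j$ contribute at most $20\nu$, summed over all levels.
- The remaining buyers who contribute have $w_g>1-1/L$ and $\delta b_j\le b\le400b_j$. Call a level *active* if it has such a buyer. Each active level contributes at most $400\nu$.

Let $l<j$ be active, and let $(l,g')$ be bought by a buyer of the third kind. That buyer has nonnegative utility, so $T_{lg'}\le(24+L)/(\delta b_l)$. Also $\sigma_lw_{g'}\ge\sigma_l-1$. A buyer of the third kind at level $j$ has $b\le400b_l/M$. Its utility for $(l,g')$ is therefore at least

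$$\sigma_l-2-\frac{400}M\Big(1+\frac{24+L}\delta\Big)\ge\sigma_l-3.$$

Its utility for its own choice is at most $\sigma_j+24$. Hence $\sigma_l-\sigma_j\le27$, that is, $j-l\le27L$. So at most $28L$ levels are active.

Averaging over $w$ and applying Lemma 7.2, we obtain (G2) with

$$V_0=2L+20\nu+11200\,\nu L,\qquad C=100\,mL^{4L}/b_m.$$

Since $V_0/V\to0$ as $L\to\infty$, Lemma 7.1 proves the theorem. $\square$

### 7.4. Elasticity bound equal to 2

Unless P = NP, some constant loss is unavoidable even on regular markets.

**Theorem 7.3.** *On networks of regular markets, it is NP-hard to approximate $\mathrm{OPT}$ within any constant factor greater than $2/3$.*

*Proof.* Let $b$ have density $e^{-b}$ on $(0,\infty)$. Each group $g=0,\dots,N$ has one offer, with utility $b/2+w_g-bT_g$, where $w_0=1$. This market has no ties and is regular by Theorem 6.1.

For (G1), set $T_g=1/2$ and $T_0=1/2+B$, and withdraw the other offers. Almost every customer buys, and the revenue is

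$$\tfrac12+B\,\mathbb E\big[1-e^{-(1-w_g)/B}\big].$$

This tends to $3/2-\mathbb E\,w_g$ as $B\to\infty$, so we can take $V=3/2-1/L$.

For (G2), fix the tariffs and $w$, and put $\alpha=1/b$. The net gain of a customer is

$$u(\alpha)=\max\Big\{0,\ \max_g\big(\alpha w_g-T_g+\tfrac12\big)\Big\}.$$

This function is convex. Its slope $\chi(\alpha)$ is the match value of the offer bought, or 0 if none is bought. For $0\le v<1$, let $\alpha_v=\inf\{\alpha>0:\chi(\alpha)>v\}$. Since $u(0)\ge0$, a buyer of offer $g$ pays

$$T_g=\tfrac12+\alpha\chi(\alpha)-u(\alpha)\le\tfrac12+\int_0^{\chi(\alpha)}\alpha_v\,dv.$$

The customers with $\chi>v$ have mass $q_v=1-e^{-1/\alpha_v}$. The logarithmic mean of $1$ and $1-q_v$ is at most their arithmetic mean, so

$$\alpha_vq_v=\frac{q_v}{-\log(1-q_v)}\le1-\frac{q_v}2.$$

The bound also holds when $q_v\in\{0,1\}$, where the contribution $\alpha_vq_v$ is zero. If $\bar q$ is the mass of all buyers, the revenue given $w$ is at most

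$$\frac{\bar q}2+\int_0^1\Big(1-\frac{q_v}2\Big)dv=1+\frac12\int_{\text{buyers}}(1-\chi)\,e^{-b}\,db.$$

We have $1-\chi\le1/L$ except for poorly matched buyers. Averaging over $w$ and using Lemma 7.2 gives (G2) with $V_0=1+1/L$ and $C=L^{4L}$. Since $V_0/V\to2/3$, Lemma 7.1 applies. $\square$

## 8. CONCLUSION

The elasticity bound that makes the problem convex for one offer per market also governs the problem with several offers and no tariff ceilings. Under its joint form, a convex program followed by a halving of the quantities earns half of the revenue of any feasible mechanism. Under any larger bound, constant-factor approximation is NP-hard. This threshold concerns classes of markets, and a particular market that violates the condition may still be easy to price.

Two questions remain. For regular markets, our guarantee is $1/2$ and our hardness bound is $2/3$, and by Proposition 5.1 a better guarantee would require more than a fixed proportional reduction. Also, the tariffs of Theorem 5.2 may exceed a prescribed ceiling, so the model with ceilings needs a further argument.
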